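# Causal Discovery from a Single Count in the Poisson Branching Structural Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A recorded count is often the last trace of a long cascade of unrecorded events. The Poisson Branching Structural Causal Model (PB-SCM) describes such cascades by binomial thinning and Poisson noise. Its identifiability theory has so far concerned fully observed graphs and, under hidden confounding, local structures on three variables. In this work, we show that the distribution of **one** observed count can determine an arbitrarily large hidden causal graph. We assume generic parameters and a condition on the numbers of directed paths to the observed vertex. Every PB-SCM of least dimension that reproduces the count then contains the true hidden variables outside a base set, with their true joint distribution. It also has their true outgoing edges, coefficients and intervention effects, unless the ancestors of a variable form a single chain, an exception that persists under full observation. For a random DAG with edge probability $p$, all but $O(p^{-1}\log(2/p))$ vertices are identified with probability $0.99$, however large the graph is. This order is optimal. The proof rests on a separability property of the probability generating function (PGF), which lets us expose the hidden variables one at a time.

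## Introduction

Counts of purchases, alarms or infections are produced by events that trigger one another, and most of the upstream events are never logged. A basic question for causal discovery is how much of this hidden mechanism is determined by the counts that are logged.

For observed variables, much is known. Park and Raskutti (2015) identify Poisson Bayesian networks through overdispersion. Qiao et al. (2024) introduce PB-SCM, built on the thinning operator of Steutel and van Harn (1979). They show that high-order cumulants count directed paths, and they use this to orient edges. In their data analysis, surplus paths are read as a sign of hidden variables. Xiang et al. (2024) derive the PGF of the model and orient further edges, and Gao, Cai, and Hara (2026) obtain full identifiability when the noise is not Poisson. The work closest to ours is Qiao et al. (2026), which admits latent confounders and characterizes the identifiable local structures on three variables.

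In other models, graphs among hidden variables are recovered by attaching them to many observed variables, for instance through pure children or distinct sets of children (Silva et al. 2006; Kivva et al. 2021; Huang et al. 2022; Lee and Gu 2025). Our problem also resembles the reconstruction of a neural network from its output (Fefferman 1994), recently studied for polynomial activations (Usevich et al. 2025; Kohn et al. 2026). Those results concern layers of weighted sums followed by an activation. Here the gates are products, and they sit on an unknown DAG.

Consider a shop that records only its daily number of purchases. One hidden event can cause as many purchases as there are directed paths from its vertex to the purchase vertex. The number of paths can grow exponentially with the graph, while the number of parameters grows at most quadratically. The distribution of the daily total therefore has room to encode the graph. The difficulty is to prove that no competing graph encodes the same distribution.

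We prove this under a condition on path counts that we call richness. The competing model may have any number of vertices and any parameter values, provided that its dimension is least possible. We identify the joint distribution of the hidden variables (Theorem 3), determine exactly which of them have identifiable intervention effects (Theorem 4), and recover their edges (Theorem 5). We then show that almost every DAG is rich (Theorem 6) and give a consistent selection rule (Theorem 7).

## PB-SCM with One Observed Count

In this section, we state the problem and then collect the algebraic tools.

### Problem Formulation

We write $Pa(v)$, $Ch(v)$ and $An(v)$ for the parents, children and proper ancestors of a vertex in a finite DAG $G$.

**Definition 1** (PB-SCM; Qiao et al. 2024). The counts satisfy
$$X_w=\sum_{v\in Pa(w)}\alpha_{vw}\circ X_v+\epsilon_w,\qquad \epsilon_w\sim\mathrm{Pois}(\mu_w),$$
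where $\alpha_{vw}\in(0,1]$, $\mu_w\ge0$, and $\alpha\circ X$ is a sum of $X$ Bernoulli$(\alpha)$ variables. All noise and Bernoulli variables are independent.

Only $X_1$ is observed. We keep only vertex $1$ and its ancestors, since no other vertex affects $X_1$. We number them $1,\dots,n$ so that every edge $v\to w$ has $v>w$. The *path count* $d_v$ is the number of directed paths from $v$ to $1$, with $d_1=1$.

Parameters are *generic* if they are algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure zero. **The true parameters are assumed generic throughout.**

As shown below, $\log\mathbb E\,t^{X_1}$ is a polynomial in $t$. The *dimension* $\dim G$ is the maximal Jacobian rank of the map from the parameters to its coefficients. This is the usual dimension of a model with hidden variables (Geiger, Heckerman, and Meek 1996).

**Definition 2** (Parsimonious explanation). An *explanation* is a PB-SCM $X'$, on any finite DAG $G'$ and with any parameters, that has a vertex $1'$ with $X'_{1'}\overset d=X_1$. Again we keep only $1'$ and its ancestors. The explanation is *parsimonious* if $\dim G'$ is least among all explanations.

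The true model is parsimonious, and so is every explanation with generic parameters (Lemma 1 in the supplement).

**Goal:** Given only the distribution of $X_1$, determine which hidden variables and causal relations are shared by all parsimonious explanations.

### Preliminary

Each event at $v$ independently produces one event at each child $w$ with probability $\alpha_{vw}$. This gives the PGF (Xiang et al. 2024)
$$\mathbb E\prod_v z_v^{X_v}=\exp\sum_v\mu_v(f_v-1),\qquad f_v=z_v\prod_{w\in Ch(v)}(1-\alpha_{vw}+\alpha_{vw}f_w).$$
Let $\ell_v=\prod_{w\in Ch(v)}\alpha_{vw}\ell_w$ be the leading coefficient of $f_v$. Put $\hat F_v=f_v/\ell_v$, $m_v=\mu_v\ell_v$ and $r_{vw}=(1-\alpha_{vw})/(\alpha_{vw}\ell_w)$. Up to an additive constant, the log-PGF is then $\hat P$, where
$$\hat F_v=z_v\prod_{w\in Ch(v)}\hat\phi_{vw},\qquad \hat\phi_{vw}=\hat F_w+r_{vw},\qquad \hat P=\sum_v m_v\hat F_v.\tag{1}$$
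We always write $z_1=t$. **Dropping a hat means setting all other variables to $1$.** Thus $F_v(t)$ is monic of degree $d_v$, and $\log\mathbb E\,t^{X_1}=P(t)-P(1)$. We write $\hat P_i=\sum_{v\le i}m_v\hat F_v$.

The change of parameters has the rational inverse $\alpha_{vw}=F_w(1)/\phi_{vw}(1)$, $\mu_v=m_vF_v(1)$. So $(m,r)$ is generic exactly when $(\mu,\alpha)$ is.

To differentiate one model with respect to the parameters of another, we use derivations, a standard device in transcendence theory (Ax 1971). A *derivation* is an additive map $\delta:\mathbb C\to\mathbb C$ that obeys the product rule. Derivations form a complex vector space and act on polynomials coefficientwise. We use three standard facts.

- **(D1)** A derivation can be prescribed freely on an algebraically independent set, and it is then determined on all numbers algebraic over that set. Only algebraic numbers are killed by every derivation. For a parameter $\theta$ of a generic model, $\partial_\theta$ denotes a derivation that sends $\theta$ to $1$ and the other parameters of that model to $0$.
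- **(D2)** The kernel of $\delta$ is an algebraically closed field. So if $H\neq0$ and $\delta H=0$, then $\delta Y\in\mathbb CY$ for every divisor $Y$ of $H$. In one variable, $\delta$ kills all roots and all monic divisors of $H$.
- **(D3)** Let $\mathcal D(H)$ be the complex span of $H$ and of all $\delta H$ and $\delta\delta'H$. If the coefficients of $H$ are algebraic over a set of generic parameters, then $\mathcal D(H)$ is spanned by the partial derivatives of order at most two in those parameters. For at most $v^2$ parameters, $v\ge2$, there are at most $v^4$ such derivatives.

## Identifiability

We first introduce the graphical condition and the property of the PGF that it guarantees. After an example, we identify one hidden root, then the remaining hidden variables, and finally we verify the condition for random graphs.

**Definition 3** (Richness). A vertex $v$ is *rich* if the sums $\sum_{w\in S}d_w$, $S\subseteq Ch(v)$, take more than $v^{60}$ distinct values. For $k\ge1$, the graph is *$k$-rich* if, for every $v>k$, both $v$ and its largest-numbered child are rich. We then call $\{1,\dots,k\}$ the *base* and put $U=\{k+1,\dots,n\}$.

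Let $K_v\subset\mathbb C$ be the algebraic closure of the field generated by all parameters $(m,r)$ except the $r_{vw}$, $w\in Ch(v)$. A complex vector space is *admissible at $v$* if it contains $1$ and is spanned by at most $v^6$ polynomials in $K_v[t]$. For spaces of functions, $\mathcal A\mathcal B$ denotes the span of their products.

**Theorem 1** (Separability). *Let $v$ be rich, let $\mathcal A$ be admissible at $v$, and let $\mathcal B=\mathcal D(F_v)$. Then the sum $\mathcal A\mathcal A+\mathcal A\mathcal B+\mathcal B\mathcal B$ is direct.*

Consequently, a quadratic identity among elements of $\mathcal A\oplus\mathcal B$ stays true when all $\mathcal B$-components are multiplied by a new variable $z$. For a root $v$, this is the same change in (1) as observing $X_v$.

### Motivating Example

If every path count is $1$, then $X_1$ is Poisson and reveals only its mean. In the triangle $3\to2\to1$, $3\to1$, the distribution of $X_1$ has two free coefficients against six parameters. In the complete DAG, however, $d_v=2^{v-2}$ for $v\ge2$, so there are $2^{n-2}$ coefficients against $\binom{n+1}2$ parameters. This graph is $550$-rich for every $n$.

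More generally, take **any** DAG on $N$ vertices and join each of its vertices to all vertices of a complete base of size $k$. The result is $k$-rich once $2^{k-2}\ge(N+k)^{60}$. So a base of size $O(\log N)$ suffices, and richness places no restriction on the graph induced on $U$.

Two obstacles remain even in a rich graph.

**Remark 1.** Parsimony cannot be dropped. By the PGF formula, $X_1\overset d=\sum_j jN_j$ for finitely many independent Poisson variables $N_j$. One explanation therefore has a root $N_j$ for each $j$, joined to the observed vertex through $j$ noise-free copies.

**Remark 2.** Suppose a root $v$ is the only parent of $w$, and write $\alpha=\alpha_{vw}$. Reversing the edge preserves the joint distribution if we set $\mu_w'=\alpha\mu_v+\mu_w$, $\alpha'_{wv}=\alpha\mu_v/\mu'_w$ and $\mu_v'=(1-\alpha)\mu_v$ (Qiao et al. 2024, Remark 1). The other structural equations stay as they are.

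### Identification When the Hidden Variable Is a Root

The last vertex $n$ is a root. Separability inserts a variable at $n$ in the true PGF. We show that, in any parsimonious explanation, this variable lands on exactly one vertex.

**Theorem 2** (Identifiability of a hidden root). *Let $G$ be $k$-rich with $n>k$. Every parsimonious explanation has a vertex $u\ne1'$ such that $(X_1,X_n)\overset d=(X'_{1'},X'_u)$. No vertex of $G'$ has two directed paths to $u$.*

### Identification When the Hidden Variable Is Not a Root

Conditioning on $X_n=0$ and on $X_u'=0$ removes one vertex from each model. This allows an induction, in which the main task is to attach the removed vertex correctly afterwards.

**Theorem 3** (Identification of the hidden variables). *Let $G$ be $k$-rich. For every parsimonious explanation there is an injection $\sigma$ from $U$ into the hidden vertices of $G'$ such that*
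$$\big(X_1,(X_v)_{v\in U}\big)\overset d=\big(X'_{1'},(X'_{\sigma(v)})_{v\in U}\big).$$

Call $v$ a *chain vertex* if $v$ and each of its ancestors have at most one parent. These are the roots and the vertices that the reversals of Remark 2 can turn into roots. They are the only obstruction to identifying causal effects on $U$.

**Theorem 4** (Identification of causal effects). *The injection in Theorem 3 can be chosen with the following property. For every $v\in U$ that is not a chain vertex and every integer $x\ge0$, the two vectors also have the same distribution under $do(X_v=x)$ and $do(X'_{\sigma(v)}=x)$.*

*Conversely, for every chain vertex $v\in U$, some parsimonious explanation reproduces the joint distribution of $X_1,\dots,X_n$ but gives interventions on $v$ a different effect.*

**Theorem 5** (Graphical implication). *Take $\sigma$ as in Theorem 4, and let $v,w\in U$ be distinct, with $v$ not a chain vertex. Consider the directed paths in $G'$ from $\sigma(v)$ to $\sigma(w)$ with no interior vertex in $\sigma(U)$. If $v\to w$ is an edge of $G$, there is exactly one such path, and the product of its coefficients is $\alpha_{vw}$. Otherwise there is none.*

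Paths appear in place of edges because subdividing an edge does not change the dimension. If the explanation is itself generic and $k'$-rich, Theorem 3 applies in both directions, so $\sigma$ misses at most $k+k'$ of its vertices.

### Identification for Almost Every DAG

**Theorem 6** (Random graphs). *There is an absolute constant $C$ with the following property. On $\{1,\dots,n\}$, include each edge $v\to w$, $v>w$, independently with probability $p\in(0,1]$. Let $0<\eta<1$ and*
$$k=\Big\lceil \frac Cp\log\frac2{p\eta}\Big\rceil .$$
*With probability at least $1-\eta$, all vertices of $U=\{k+1,\dots,n\}$ are ancestors of $1$, the conclusions of Theorems 3–5 hold for this $U$, and no vertex $v$ with $k<v\le n-k$ is a chain vertex.*

The bound on $k$ does not involve $n$. For $p=1/2$, which is the uniform distribution on DAGs with a given causal order, one count thus identifies all but a bounded number of vertices. It identifies all but $o(n)$ vertices whenever $np/\log n\to\infty$.

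For fixed $\eta$, the order of $k$ is optimal as $p\to0$. Indeed, $\mathbb E\sum_{v\le j}d_v=(1+p)^{j-1}$. So among the first $\frac1{2p}\log\frac1p$ vertices, the expected number that affect $X_1$ at all is at most $p^{-1/2}$.

## Learning Causal Structure from One Count

Suppose we have $N$ independent samples of $X_1$ and a bound $\bar n\ge n$. Call a DAG with at most $\bar n$ vertices *adequate* if some choice of its parameters gives a distribution function uniformly within $N^{-1/3}$ of the empirical one. Select an adequate DAG of least dimension.

**Theorem 7** (Consistency). *Let $G$ be $k$-rich. Almost surely, for all large $N$, the selected DAG admits an injection $\sigma$ with the path structure described in Theorem 5.*

This rule is an exhaustive search. We give no bound on the sample size it needs.

## Conclusion

We have shown that the directed paths counted by the cumulants of PB-SCM carry enough information to identify a hidden causal graph from one observed count. For almost every DAG, only a bounded number of vertices escape identification. Richness is sufficient but is not claimed to be necessary. The exponent $60$ has not been optimized, and it forces a base of several hundred vertices. Sharper conditions for small graphs and finite-sample guarantees remain open.

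# Supplementary Material

## A. Outline of Proof and Reduction to Generic Explanations

Primes mark objects of $G'$. In $G$ we set $z_v=1$ for $2\le v\le k$. Given $\sigma$, in $G'$ we place $t$ at $1'$, the variable $z_v$ at $\sigma(v)$, and $1$ elsewhere. We will find $\sigma$ such that
$$\hat P'-\hat P\ \text{ is constant},\tag{2}$$
$$\hat F'_{\sigma(v)}=\hat F_v\ \text{ for every } v\in U \text{ that is not a chain vertex}.\tag{3}$$

We first reduce to the case where $G'$ also has generic parameters. Passing from one generic point to its whole variety is familiar from rigidity theory (Gortler, Theran, and Thurston 2019).

Let $\mathcal V_G$ be the Zariski closure of the set of polynomials $P-P(1)$ as the parameters vary. It is irreducible, is defined over $\mathbb Q$, and has dimension $\dim G$. Let $\pi\in\mathcal V_G$ be the true point.

**Lemma 1.** *If $\pi\in\mathcal V_{G'}$, then $\mathcal V_G\subseteq\mathcal V_{G'}$. An explanation is parsimonious if and only if equality holds, and equality holds if its parameters are generic. In case of equality, the set of complex $(m',r')$ for which $P'-P$ is constant is nonempty, and its generic members are Zariski dense in it.*

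*Proof.* The true parameters are generic, so every polynomial over $\mathbb Q$ that vanishes at $\pi$ vanishes on $\mathcal V_G$. This gives the inclusion. Irreducibility gives the criterion for parsimony. For a generic explanation, the same argument gives the reverse inclusion.

In case of equality, $\mathbb Q(\pi)$ is the function field of $\mathcal V_{G'}$. The set in question consists of the complex points of the generic fibre of the parametrization. The coordinate ring of this fibre over $\mathbb Q(\pi)$ is a localization of $\mathbb Q[m',r']$, hence a domain. Since $\mathbb C$ has infinite transcendence degree over $\mathbb Q(\pi)$, the points at which this ring embeds in $\mathbb C$ exist and are dense. Their coordinates are algebraically independent. ∎

For each of the finitely many $\sigma$, conditions (2) and (3) are Zariski closed in $(m',r')$. The same holds for the identity in Theorem 2. It therefore suffices to prove them for generic $(m',r')$.

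**In the algebraic arguments below, both models are systems of the form (1) with generic complex parameters, and $P'=P+c$ for a constant $c$.** Positivity is not used.

## B. Proof of Theorem 1

The idea is that a linear relation would force every subset sum of path counts into one fixed set of polynomial size.

Let $b=|Ch(v)|$ and write $\phi_w=\phi_{vw}$. Richness gives $60<b<v$. By (D3) and the product rule, $\mathcal B\subseteq F_vW_1$, where $W_1$ is spanned by at most $v^4b^2\le v^6$ fractions. Each fraction has its numerator in $K_v[t]$, and its denominator is a product of at most two of the $\phi_w$.

Hence $W=\mathcal A\mathcal A+\mathcal AW_1+W_1W_1$ has a basis $h_1,\dots,h_M$, with $M\le3v^{12}$, of such fractions with at most four factors in the denominator, repetitions allowed. It suffices to show that the sum $W+F_vW+F_v^2W$ is direct. Suppose it is not.

**Step 1: one degeneration for each subset.** Fix $S\subseteq Ch(v)$ and an indeterminate $s$. Substitute $r_{vw}/s$ for $r_{vw}$ when $w\notin S$. This is a $K_v$-embedding of $K_v(r_{vw}:w\in Ch(v))$ into $\mathbb C(s)$, so it preserves linear dependence and independence. Up to powers of $s$, it replaces $\phi_w$ by $r_{vw}+sF_w$ for $w\notin S$. Let $h_i^S$ and $\Psi$ be the results of this replacement in $h_i$ and $F_v$.

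The $h_i^S$ are independent over $\mathbb C(s)$, and there is a relation
$$c_0+c_1\Psi+c_2\Psi^2=0,\qquad c_a=\sum_i\lambda_{ai}(s)\,h_i^S,$$
in which not all $c_a$ vanish. Expand in Laurent series in $s$ over $\mathbb C(t)$. After multiplying by a power of $s$, all $c_a$ are regular at $s=0$ and their values $\bar c_a$ there are not all zero.

At $s=0$, the polynomial $\Psi$ has degree $d(S)=\sum_{w\in S}d_w$. In a vanishing sum, two nonzero terms must have the same degree in $t$. So
$$\deg\bar c_a-\deg\bar c_{a'}=(a'-a)\,d(S)\quad\text{for some }0\le a<a'\le2.\tag{4}$$
Here the degree of a fraction is the degree of its numerator minus that of its denominator.

**Step 2: all limits lie in one small space.** The $\Psi^4h_i^S$ are polynomials in $(t,s)$ of degree at most $4b$ in $s$. The matrix of their coefficients with respect to $t$ has a nonzero $M\times M$ minor, whose degree in $s$ is at most $J=4bM$. The coefficients of $\Psi^4c_a$ are regular at $s=0$. By Cramer's rule, every $\lambda_{ai}$ has a pole of order at most $J$ there.

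So $\bar c_a$ lies in the complex span $W^*$ of the Taylor coefficients in $s$, of order at most $J$, of all the $h_i^S$, taken over all $i$ and all $S$. Each $h_i$ involves at most four children, so $h_i^S$ has at most $16$ forms as $S$ varies. Therefore
$$\dim W^*\le16M(J+1)\le720\,v^{25}.$$

Functions of distinct degrees are independent, so the elements of $W^*$ have at most $720v^{25}$ different degrees. By (4), $d(S)$ takes at most $2(720v^{25})^2\le v^{60}$ values. This contradicts richness. ∎

We will use Theorem 1 with the following spaces. Let $v$ be rich, and let the coefficients of $Y$ be algebraic over at most $v^2$ true parameters, none of the form $r_{vw}$. By (D3), $\mathbb C+\mathcal D(Y)$ is admissible at $v$. It stays admissible after adding two more polynomials from $K_v[t]$. This applies to $Y=P_{v-1}$. For a rich child $v$ of $n$, it also applies to every monic divisor $Y$ of $\prod_{x\in Ch(n),\,x<v}\phi_{nx}$.

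## C. Proof of Theorem 2

Put $Q=m_nF_n$, so that $P=P_{n-1}+Q$.

**Lemma 2.** *If a derivation satisfies $\delta^2Q=0$, then $Q$ and $\delta Q$ have a common root.*

*Proof.* Let $w$ be the largest child of $n$, which is rich. Put $Y=F_n/\phi_{nw}$, $\xi=F_w/r_{nw}$ and $Z=m_nr_{nw}Y$. Then $Q=(\xi+1)Z$, and both factors are nonconstant.

Apply Theorem 1 at $w$ with $\mathcal A=\mathbb C+\mathcal D(Y)$. Since $\delta^2(\xi Z)\in\mathcal A\mathcal B$ and $\delta^2Z\in\mathcal A$, both vanish. Hence $Z\delta^2\xi+2\,\delta\xi\,\delta Z=0$, which gives $\delta(Z^2\delta\xi)=0$.

By (D2), $\delta$ kills the roots of $\xi+1$ if $\delta\xi=0$, and the roots of $Z$ otherwise. So $\delta\tau=0$ for some root $\tau$ of $Q$. Applying $\delta$ to $Q(\tau)=0$ gives $(\delta Q)(\tau)=0$. ∎

**Step 1: lifting.** Apply Theorem 1 at $n$ with $\mathcal A=\mathbb C+\mathcal D(P_{n-1})$. For $H=H^0+H^1\in\mathcal A\oplus\mathcal B$, define its *lift* $\tilde H=H^0+zH^1$. By Theorem 1, lifting preserves polynomial identities of degree at most two.

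We have $\tilde P=P_{n-1}+zQ$. If $H=\delta'P+a$ with $a\in\mathbb C$, then $\tilde H=\delta'\tilde P+a$, and the lift of $\delta H$ is $\delta\tilde H$. This applies to every $F'_x=\partial_{m'_x}P'$ and every $\phi'_{xj}$. Also $\tilde F'_{1'}=t$, since $t=\partial_{m_1}P_{n-1}\in\mathcal A$.

**Step 2: the lift keeps the product form.** Fix a vertex $x\ne1'$ of $G'$. Write $H=F'_x$, and for its children $j$ write $A_j=\phi'_{xj}$ and $\delta_j=\partial_{r'_{xj}}$. For every derivation $\delta$,
$$A_j\,\delta_jH=H,\qquad \delta H=\sum_j\delta_jH\,\delta A_j .$$
Lifting both identities gives $\delta\tilde H/\tilde H=\sum_j\delta\tilde A_j/\tilde A_j$. So every derivation kills $\kappa=\tilde H/\prod_j\tilde A_j$, and therefore $\kappa\in\overline{\mathbb Q}(t,z)$.

Suppose the reduced denominator of $\kappa$ had an irreducible factor $g$, scaled to have algebraic coefficients. Then $g$ would divide some $\tilde A_j$, and hence also $\delta_j\tilde A_j=1$. So $\kappa$ is a polynomial.

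Since $\tilde H$ has degree at most one in $z$, we can write $\kappa=\kappa_0(t)+z\kappa_1(t)$. Setting $z=1$ gives $\kappa_0+\kappa_1=1$. If $\kappa_1\neq0$, then no $\tilde A_j$ involves $z$. In that case $H^0=\kappa_0H$ and $H^1=\kappa_1H\ne0$, so $\kappa_1H^0=\kappa_0H^1$. Theorem 1, with $\kappa_0$ and $\kappa_1$ added to $\mathcal A$, forces both sides to vanish. So $\kappa_0=0$.

Thus $\kappa\in\{1,z\}$. Call $x$ *marked* if $\kappa=z$. The $\tilde F'_x$ are exactly the polynomials (1) of $G'$ with $z$ placed at the marked vertices, and
$$\sum_xm'_x\tilde F'_x=P_{n-1}+zQ+c.\tag{5}$$
The degree of $\tilde F'_x$ in $z$ counts the directed paths, including the trivial one, from $x$ to marked vertices. So each vertex has at most one such path. In particular, no marked vertex is an ancestor of another. By (5), some vertex is marked.

**Step 3: only one vertex is marked.** For a marked vertex $u$, differentiating (5) gives $\partial_{m'_u}Q=F'_u$ and $\partial_{m'_u}^2Q=0$. By Lemma 2, $Q$ and $F'_u$ have a common root $\tau$.

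Suppose $y\neq u$ is also marked. The derivation $\partial_{m'_y}$ kills $F'_u$, hence $\tau$. Applying it to $Q(\tau)=0$ gives $F'_y(\tau)=0$. So $F'_j(\tau)+r'_{yj}=0$ for some child $j$ of $y$. Since $u$ is not an ancestor of $y$, the derivation $\partial_{r'_{yj}}$ kills $F'_u$, $\tau$ and $F'_j$. Applying it to the last equation gives $1=0$.

So $u$ is the only marked vertex, and (5) is the asserted equality of PGFs. ∎

## D. Proof of Theorem 3

We need two lemmas, both for $n>k$. Write $\phi_w=\phi_{nw}$, and let $\Phi$ be the product of the $\phi_w$ over the children $w\le k$ of $n$. The polynomial $Q$ is squarefree, because the shifts $r_{nw}$ are algebraically independent over the coefficients of the $F_w$.

**Lemma 3** (Matching of factors). *Suppose $Q=\prod_iA_i$ for polynomials $A_i$, and suppose there are derivations with $\delta_iA_i=1$ and $\delta_iA_j=0$ for $i\ne j$. Then each $A_i$ either divides $\Phi$ or is a scalar multiple of $\phi_w$ for a child $w>k$.*

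*Proof.* We first show that, for a child $w>k$, the roots of $\phi=\phi_w$ cannot be shared between two factors $A_i$ and $A_j$.

Let $\tau$ be a root of $A_j$. Then $\delta_j\tau=-1/\dot A_j(\tau)\ne0$, where the dot denotes $d/dt$. For $i\neq j$, the derivation $\delta_i$ kills both $\tau$ and $\delta_j\tau$. In the expansion
$$\frac{\delta_j\phi}{\phi}=-\sum_{\phi(\tau)=0}\frac{\delta_j\tau}{t-\tau},$$
only roots of $A_j$ contribute. So $\delta_i(\delta_j\phi/\phi)=0$, that is, $\phi\,\delta_i\delta_j\phi=\delta_i\phi\,\delta_j\phi$.

Write $\phi=F+r$ with $F=F_w$ and $r=r_{nw}$. Theorem 1 at $w$, with $\mathcal A=\mathbb C$, splits this identity into three:
$$F\delta_i\delta_jF=\delta_iF\,\delta_jF,\qquad r\,\delta_i\delta_jr=\delta_ir\,\delta_jr,$$
$$F\delta_i\delta_jr+r\,\delta_i\delta_jF=\delta_iF\,\delta_jr+\delta_ir\,\delta_jF .$$
Divide the third by $rF$ and substitute the first two. This gives
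$$\Big(\frac{\delta_iF}F-\frac{\delta_ir}r\Big)\Big(\frac{\delta_jF}F-\frac{\delta_jr}r\Big)=0 .$$
Since $F$ is monic, $\delta F/F$ can be constant only if it is zero. So $\delta_i\phi=0$ or $\delta_j\phi=0$. By (D2), $\phi$ then shares no root with $A_i$, or none with $A_j$.

Now suppose $A_i$ does not divide $\Phi$. Let $w>k$ be the largest child such that $\phi_w$ shares a root with $A_i$. By the first part, $A_i=a(F_w+r_{nw})Y$, where $a\neq0$ is a scalar and $Y$ is a monic divisor of $\prod_{x<w}\phi_x$.

Apply Theorem 1 at $w$, with $\mathcal A=\mathbb C+\mathcal D(Y)$, to the equation $\delta_iA_i=1$. We obtain $\delta_i(aF_wY)=0$ and $\delta_i(ar_{nw}Y)=1$. The first equation gives $\delta_iY=0$ by (D2). The second then shows that $Y$ divides $1$. ∎

**Lemma 4** (Restoring the variables). *Suppose $\delta P_{n-1}=a+bY$, where $a,b\in\mathbb C$ and $Y$ is a monic divisor of $\Phi$. Then $\delta\hat P_{n-1}=a+bY$.*

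*Proof.* Take $v=n-1,\dots,k+1$ in turn, and suppose that $\delta P_v=a+bY$. Then $\delta(m_vF_v)$ lies both in $\mathcal D(F_v)$ and in $\mathbb C+\mathbb CY+\mathcal D(P_{v-1})$. The latter space is admissible at $v$, since $Y\in K_v[t]$. By Theorem 1, $\delta(m_vF_v)=0$, and so $\delta P_{v-1}=a+bY$.

Thus, for $k<v<n$, the derivation $\delta$ kills $m_v$, $F_v$ and every $\phi_{vw}$. For $w>k$ it therefore kills $r_{vw}$ as well. Since
$$\hat F_v=z_v\prod_{w\in Ch(v),\,w\le k}\phi_{vw}\prod_{w\in Ch(v),\,w>k}(\hat F_w+r_{vw}),$$
induction on $v$ gives $\delta\hat F_v=0$. Hence $\delta\hat P_{n-1}=\delta P_k=a+bY$. ∎

We now prove (2) by induction on $n$. The case $n=k$ is the hypothesis. For $n>k$, let $u$ be the marked vertex of Section C, and put $\sigma(n)=u$.

**Step 1: deleting $u$.** Set $z=0$ in (5), so that the polynomial at $u$ becomes $0$. Let $G''$ be the subgraph induced on the vertices that reach $1'$ without using $u$. At every other vertex the polynomial becomes a constant, which depends only on parameters of edges outside $G''$.

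At a vertex $x$ of $G''$, the recursion (1) now holds over the children in $G''$, with an extra scalar factor $c_x$. This factor depends only on parameters of edges outside $G''$, and it is nonzero by genericity.

Let $\lambda_x=c_x\prod_j\lambda_j$, where $j$ ranges over the children of $x$ in $G''$. Dividing the polynomial at $x$ by $\lambda_x$ restores the form (1), with parameters $m'_x\lambda_x$ and $r'_{xj}/\lambda_j$. These are again algebraically independent. The rescaling is the same when variables are placed at vertices of $G''$.

By (5), the resulting system has polynomial $P_{n-1}$, up to a constant. The graph $G-n$ is $k$-rich. The induction hypothesis therefore defines $\sigma$ on $U\setminus\{n\}$, with values among the hidden vertices of $G''$, such that
$$R:=\hat P'\big|_{z_n=0}=\hat P_{n-1}+c.\tag{6}$$

**Step 2: restoring $u$.** No vertex has two paths to $u$, so $\hat P'$ is affine in the value $\hat F'_u$. This value enters only through the term $m'_u\hat F'_u$ and the sums $\hat F'_u+r'_{xu}$, $x\in Pa(u)$. Hence
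$$\hat P'=R+z_n\hat A_0\prod_{j\in Ch(u)}\hat A_j,$$
where
$$\hat A_0=m'_u+\sum_{x\in Pa(u)}\partial_{r'_{xu}}R,\qquad \hat A_j=\hat\phi'_{uj}=r'_{uj}+\partial_{m'_j}R .$$
By (5), $Q=A_0\prod_jA_j$. The polynomial $R$ involves neither $m'_u$ nor any $r'_{uj}$. So Lemma 3 applies, with $\delta_0=\partial_{m'_u}$ and $\delta_j=\partial_{r'_{uj}}$.

By (6), each $\hat A_i$ has the form $\delta\hat P_{n-1}+\text{constant}$. So does each $\hat\phi_{nw}=\partial_{m_w}\hat P_{n-1}+r_{nw}$. Lemma 3 leaves two cases.

- If $A_i$ divides $\Phi$, then Lemma 4 gives $\hat A_i=A_i$.
- If $A_i=a\phi_w$ with $w>k$, then Lemma 4, applied to the difference, gives $\hat A_i=a\hat\phi_{nw}$.

Since $Q$ is squarefree, each child $w>k$ occurs exactly once in the second case. Therefore $z_n\prod_i\hat A_i=m_n\hat F_n$, and $\hat P'=\hat P+c$. This proves (2), and hence the equality of the joint PGFs. ∎

## E. Proof of Theorem 4 and Theorem 5

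Write $v'=\sigma(v)$. In this section, "variable" means one of the $z_v$, $v\in U$. For $v\in U$ and $x\in An(v)$, the chain rule gives
$$z_v\frac{\partial\hat F_x}{\partial z_v}=C_{xv}\hat F_v,\qquad z_v\frac{\partial\hat P}{\partial z_v}=B_v\hat F_v,\qquad B_v=m_v+\sum_{x\in An(v)}m_xC_{xv}.$$
Here $C_{xv}$ is a nonzero polynomial multiple of $z_x$ that does not involve $m$. Define $C'_{xv'}$ and $B'_{v'}$ by the same formulas in $G'$. By (2),
$$B_v\prod_{w\in Ch(v)}\hat\phi_{vw}=B'_{v'}\prod_{j\in Ch(v')}\hat\phi'_{v'j}.\tag{7}$$

**Step 1: the factors in (7) that contain a variable match one to one, up to scalars.** On the left, these factors are the $\hat\phi_{vw}$ with $w\in U$, together with $B_v$ if $v$ has a parent. Each has the form $z_*a+b$, where $z_*$ is its variable of largest index and $a,b$ are free of $z_*$. Different factors have different $z_*$. The derivation $\partial_{r_{vw}}$, respectively $\partial_{m_v}$, kills $a$ and sends $b$ to $1$. By (D2), $a$ and $b$ are coprime, so the factor is irreducible.

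Every factor $A$ on the right satisfies $\delta A=1$ for some derivation $\delta$. If $A$ contains a variable, unique factorization gives $A=(z_*a+b)h$, where $z_*a+b$ is a left factor and $h$ is free of $z_*$. Then $\delta(ah)=0$ and $\delta(bh)=1$. The first equation gives $\delta h\in\mathbb Ch$, and the second then makes $h$ constant. This proves the claim.

**Step 2: proof of (3).** Call $v\in U$ *aligned* if $\hat F'_{v'}=\hat F_v$. If $B_v$ is matched with $B'_{v'}$, then $v$ is aligned, by (7) and monicity.

Suppose $v$ is not aligned and has a parent $x$. Then $B_v$ is matched with a factor of $\hat F'_{v'}$. Since $\partial_{m_x}B_v=C_{xv}$, this factor contains $z_x$. So $x'$ is a proper descendant of $v'$, and $\hat F'_{x'}$ is free of $z_v$. It follows that $x$ is not aligned. It also follows that, in (7) at $x$, the factor $\hat\phi_{xv}$ is matched with $B'_{x'}$.

Suppose further that $v$ has two parents $x$ and $y$. Name them so that $y'$ is not a descendant of $x'$. The leading monomial of $\hat F'_{v'}$ contains both $z_x$ and $z_y$. So $C'_{v'x'}\hat F'_{x'}=z_x\,\partial\hat F'_{v'}/\partial z_x$ contains $z_y$, whereas $\hat F'_{x'}$ does not. Hence $C'_{v'x'}=\partial_{m'_{v'}}B'_{x'}$ contains $z_y$, and so does $B'_{x'}$. But $\hat\phi_{xv}$ does not contain $z_y$, because $y>v$. This is a contradiction.

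Thus a vertex that is not aligned has at most one parent, and that parent is not aligned either. By iteration it is a chain vertex, which proves (3).

**Step 3: interventions.** We return to actual PB-SCMs, for which (2) and (3) hold by Section A. Let $\mathcal G$ be the PGF of $(X_1,(X_w)_{w\in U})$. The intervention $do(X_v=x)$ suppresses all events that would have occurred at $v$, and starts $x$ new ones there. Suppression amounts to replacing $f_v$ by $1$ in the recursion. The interventional PGF is therefore
$$f_v^{\,x}\cdot\mathcal G\big|_{z_v\mapsto z_v/f_v},\qquad f_v=\hat F_v/F_v(1).$$
By (2) and (3), it is the same in both models when $v$ is not a chain vertex.

For the converse, let $v\in U$ be a chain vertex. If $v$ is not a root, apply Remark 2 successively along the path from its root to $v$. In the resulting model, intervening on $v$ affects its former parent. If $v$ is a root, replace an edge $v\to w$ by $v\to y\to w$, with $\alpha_{vy}=\alpha_{vw}$, $\alpha_{yw}=1$ and $\mu_y=0$. Then reverse $v\to y$. This lowers the number of paths from $v$ to $1$, so it changes $f_v$.

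Both constructions preserve the joint distribution of $X_1,\dots,X_n$. They also preserve $\mathcal V_G$: subdivision leaves the set of distributions of $X_1$ unchanged, and reversal is a bijection on interior parameters. By Lemma 1, the new explanations are parsimonious. This proves Theorem 4.

**Step 4: edges.** Let $U^\circ$ be the set of vertices of $U$ that are not chain vertices. It contains every descendant in $U$ of each of its members. The degree of $f_v$ in $z_w$ is the number of paths from $v$ to $w$. The derivative $\partial f_v/\partial z_w$ at the all-ones point is the sum of their coefficient products. By (3), both quantities agree in $G$ and $G'$ for $v\in U^\circ$ and $w\in U$. In particular, no path in $G'$ leads from $\sigma(U^\circ)$ to $\sigma(U\setminus U^\circ)$.

Cut each path at its visits to $U$, respectively $\sigma(U)$. The matrix of path numbers on $U^\circ$ is then $(I-E)^{-1}$, where $E$ counts the nontrivial paths with no interior visit. So $E$ agrees in the two graphs. The same argument applies to coefficient products. In $G$, the paths counted by $E$ are single edges, because no path returns from the base to $U$. This proves Theorem 5. ∎

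## F. Proof of Theorem 6

Below, $c_1,C_1>0$ are absolute constants that may change from line to line. Put $L=\lceil20/p\rceil$, so that $20\le pL\le21$. We may extend the random graph to all positive integers. We reveal the outgoing edges of the vertices in increasing order.

**Step 1: the first ancestors.** Call $w$ *active* if $d_w\ge1$. When there are $i$ active vertices, the next vertex is active with probability $\rho_i=1-(1-p)^i\ge\frac12\min(pi,1)$. Let $T$ be the index of the $L$-th active vertex. Then $T-1$ is a sum of independent geometric variables with parameters $\rho_1,\dots,\rho_{L-1}$. Since $p/(4\rho_i)\le1/2$,
$$\mathbb E\,e^{p(T-1)/4}\le\prod_{i<L}\Big(1-\frac p{4\rho_i}\Big)^{-1}\le\exp\sum_{i<L}\max(1/i,p)\le e^{22}L .$$
Hence $\Pr(T>v/2)\le C_1p^{-1}e^{-pv/8}$.

**Step 2: children with doubling path counts.** Fix $v>k/2$ and suppose $T\le v/2$. Between $v/2$ and $v$, take $J\ge v/(6L)-2$ disjoint blocks of $3L$ consecutive vertices. We process the blocks in order. We maintain a reference set $\mathcal R$ of $L$ earlier active vertices, initially the first $L$ of them.

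A vertex of the current block has fewer than two children in $\mathcal R$ with probability at most $(1+pL)e^{-p(L-1)}\le22e^{-19}$. Call the block *good* if at most $L$ of its vertices have this defect. By Markov's inequality, the block is good with conditional probability at least $1-66e^{-19}$.

Sort a good block by path count and divide it into thirds. Every vertex of the middle third has path count at least $2\min_{w\in\mathcal R}d_w$. Replace $\mathcal R$ by the top third. Then reveal the edges from $v$ into the block, and call the block *successful* if $v$ has a child in the middle third. Such a child exists with probability at least $1-e^{-20}$.

Each block is thus successful with conditional probability at least $1/2$. By stochastic domination and Hoeffding's inequality, at least $J/4$ blocks are successful, except with probability $e^{-J/8}$.

Choose one such child from each successful block. Their path counts are positive, and each is at least twice the previous one. So they have at least $2^{J/4}$ distinct subset sums. For a large enough constant $C$, this exceeds $v^{60}$ whenever $v>k/2$. Consequently,
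$$\Pr(v\text{ is not rich})\le C_1p^{-1}e^{-c_1pv}\qquad(v>k/2).$$

**Step 3: union bound.** A vertex $v>k$ has no child above $v/2$ with probability at most $C_1e^{-c_1pv}$. The vertex $n-j$ has at most one parent in $\{1,\dots,n\}$ with probability at most $(1+pj)e^{-p(j-1)}$. Sum the three bounds over $v>k/2$, $v>k$ and $j\ge k$, respectively. The total is at most $C_1p^{-2}e^{-c_1pk}$, which is at most $\eta$ for large $C$.

Outside this event, every $v>k$ is rich, hence an ancestor of $1$, and its largest child is rich. Every $v$ with $k<v\le n-k$ has at least two parents. Deleting the inactive vertices and renumbering leaves the path counts unchanged and only lowers indices, so it preserves richness. Theorems 3–5 therefore apply to $U$. ∎

## G. Proof of Theorem 7

The empirical distribution function is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2N\varepsilon^2}$ (Massart 1990). By the Borel–Cantelli lemma, $G$ is almost surely adequate for all large $N$. There are finitely many candidate DAGs. So, eventually, every adequate $G'$ has distributions arbitrarily close to the true one.

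Along a sequence of such distributions, the PGFs converge on $(0,1]$. Their logarithms are polynomials of bounded degree, so they converge coefficientwise to $\pi$. Hence $\pi\in\mathcal V_{G'}$, and Lemma 1 gives $\mathcal V_G\subseteq\mathcal V_{G'}$.

The selected graph has dimension at most $\dim G$, so the two varieties coincide. By Lemma 1, the selected graph has generic complex parameters for which $P'-P$ is constant. Sections C–E then give an injection satisfying (3). The path structure in Theorem 5 was derived from the degrees in (3) alone, so it holds for the selected graph. ∎
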